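\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\one{\mathbf 1}
\def\per{\operatorname{per}}
\def\diag{\operatorname{diag}}
\def\diam{\operatorname{diam}}
\def\Var{\operatorname{Var}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{GEPP permutations for Gaussian matrices with a variance profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At each step, Gaussian elimination with partial pivoting (GEPP) picks the row that maximizes a determinant. We ask which row this is when the entries are independent centered real Gaussians with unequal variances. For variances in a fixed compact subinterval of $(0,\infty)$, we show that GEPP asymptotically follows a deterministic rule: for all but $o(n^2)$ pairs of rows, and up to a factor $1+o(1)$, it prefers the row that gives the larger \emph{permanent} of the corresponding submatrix of variances. When the variance profiles converge, every limiting permuton therefore obeys a greedy rule expressed through Sinkhorn scaling. The Lebesgue permuton obeys this rule only if the limiting profile does not depend on the row, and arbitrarily small doubly stochastic perturbations of the flat profile can produce the diagonal or the antidiagonal permuton. For finitely many types of rows, the rule determines the limit under explicit nondegeneracy conditions. For band matrices with iid Gaussian entries in the band and bandwidth $d\sim bn$, we show that the limit is a uniform square of side $b$ followed by the diagonal, which answers the Gaussian case of a question of Gunawan, Peca-Medlin and Zhong. The main tool is a comparison principle for pivot rows, proved with the majorizing measure theorem.
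\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian elimination with partial pivoting (GEPP) factors a nonsingular $A\in\R^{n\times n}$ as $P_\pi A=LU$. The permutation $\pi=\pi(A)$ records the order in which the rows are used: row $i$ is the pivot row at step $\pi(i)$. Write $r_k=\pi^{-1}(k)$ and $R_k=\{r_1,\dots,r_k\}$. Since the entries of a Schur complement are ratios of minors, the pivot rule can be written
\begin{equation}\label{eq:det}
r_k=\operatorname*{arg\,max}_{i\notin R_{k-1}}\ \big(\det A_{R_{k-1}\cup\{i\},[k]}\big)^2 .
\end{equation}

For random $A$, the study of $\pi(A)$ began with Peca-Medlin \cite{P24}, who showed that it is exactly uniform if the columns are independent and each has iid absolutely continuous entries. Gunawan, Peca-Medlin and Zhong \cite{GPZ} then considered the permuton $\hat\mu_n$ of $\pi(A)$. This is the probability measure on $[0,1]^2$ that spreads mass $1/n$ evenly over each grid square with upper right corner $(i,\pi(i))/n$ (see \cite{BFW} for a survey). They conjecture that $\hat\mu_n$ tends to Lebesgue measure for Wigner and iid matrices, prove that it tends to the diagonal for matrices of bandwidth $o(n)$, and ask what happens for bandwidth proportional to $n$. Other work on GEPP for Gaussian matrices \cite{TS90,Sankar,HT,Urschel} concerns the growth factor, and does not address which rows are selected.

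A band is one example of a \emph{variance profile}, and this suggests a broader question: \emph{how do the variances of the entries decide the pivot order?} Let $A$ have independent entries $A_{ij}\sim N(0,s_{ij})$, and put $S=(s_{ij})$. For a fixed set $R$ of $k$ rows, expanding the determinant gives the identity of Godsil and Gutman \cite{GG},
\begin{equation}\label{eq:GG}
\E\big(\det A_{R,[k]}\big)^2=\per S_{R,[k]} .
\end{equation}
We show that, asymptotically, the determinants in \eqref{eq:det} may be replaced by these permanents.

The heuristic is short. The candidates at step $k$ are $\ip{A_i}{v_k}$, where $A_i$ is row $i$ and $v_k$ is a null vector of the earlier pivot rows. The maximum of many Gaussians is attained among those of largest variance. There are two difficulties in making this rigorous. The vector $v_k$ depends on all earlier pivot choices. More seriously, the remaining rows are conditioned on having lost every earlier comparison, and this conditioning could remove exactly the tails that the heuristic relies on.

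\subsection{Main results.}

All matrices below have independent centered real Gaussian entries. In the first four items the variances lie in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda$.
\begin{itemize}
\item \emph{The permanent rule.} For every $\eta>0$, the expected number of pairs $k<l$ for which replacing $r_k$ by $r_l$ increases $\per S_{R_k,[k]}$ by a factor larger than $1+\eta$ is $o(n^2)$ (Theorem~\ref{t:per}). No regularity of $S$ is needed.

\item \emph{Greedy permutons.} If the profiles converge in $L^1$ to $s(x,y)$, then every limit point of $\hat\mu_n$ selects, at each time, only available rows of maximal Sinkhorn score (Theorem~\ref{t:greedy}).

\item \emph{Rigidity of the Lebesgue limit.} Lebesgue measure can be a limit only if $s(x,y)$ does not depend on $x$ (Corollary~\ref{c:rigid}). The doubly stochastic profile $1+\eps(2x-1)(2y-1)$ gives the diagonal permuton for every $\eps\in(0,1/2]$, and the antidiagonal for every $\eps\in[-1/2,0)$ (Corollary~\ref{c:ds}).

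\item \emph{Finitely many row types.} Under nondegeneracy conditions, the greedy rule determines a unique limit. With two types, the share of each type tracks a log-optimal portfolio (Theorem~\ref{t:types}).

\item \emph{Proportional bandwidth.} For iid entries in the band $|i-j|<d$ with $d/n\to b\in(0,1]$, the limit is uniform on $[0,b]^2$ and diagonal on $[b,1]^2$ (Theorem~\ref{t:band}).
\end{itemize}

\subsection{Outline.}
Section~\ref{sec:polytopes} proves a comparison principle for pivot rows (Proposition~\ref{p:dom}), which overcomes the conditioning on earlier comparisons. Section~\ref{sec:permanent} locates the null vectors by Sinkhorn scaling and derives the permanent rule. Section~\ref{sec:permutons} treats permuton limits, Section~\ref{sec:band} treats band matrices, and Section~\ref{sec:discussion} lists open problems.

\section{Comparing pivot rows}\label{sec:polytopes}

In this section the variances $s_{ij}\ge0$ are arbitrary, subject only to $A$ being almost surely nonsingular. Ties then have probability zero. Let $\Sigma_i=\diag(s_{i1},\dots,s_{in})$, and let $\gamma_i=N(0,\Sigma_i)$ be the law of $A_i$. We write $|\cdot|$ for the Euclidean norm and identify $\R^k$ with the vectors supported on $[k]$.

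\subsection{Random polytopes}

Let $v_k\in\R^k$ have $k$th coordinate $1$ and be orthogonal to $A_{r_1},\dots,A_{r_{k-1}}$. After $k-1$ steps, the entry of row $i$ in column $k$ is $\ip{A_i}{v_k}$. Let $u_k$ be the magnitude of the $k$th pivot and put $p_k=v_k/u_k$, so that
\begin{equation}\label{eq:p}
|\ip{A_{r_k}}{p_k}|=1,\qquad \ip{A_{r_l}}{p_k}=0\quad (l<k).
\end{equation}
Define
\begin{align*}
K_k&=\{x\in\R^n:|\ip{x}{p_l}|\le1\text{ for all }l\le k\},\\
N_{k,m}&=\{v\in\R^{k+m}:\ip{A_i}{v}=0\text{ for all }i\in R_k\}=\operatorname{span}(p_{k+1},\dots,p_{k+m}).
\end{align*}
Both are determined by the first $k$ pivot rows. Any other row is passed over in the first $k$ steps exactly when it lies in $K_k$. Hence, given $r_1,\dots,r_k$ and these rows, the other rows are independent with laws $\gamma_i(\,\cdot\mid K_k)$. This description is taken from Huang and Tikhomirov \cite[Section 4]{HT}; see also \cite{Sankar}.

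Besides Gaussian concentration and isoperimetry \cite{Ledoux}, we use two classical results. The Khatri--\v Sid\'ak inequality \cite{Khatri,Sidak} says that conditioning a centered Gaussian vector $x$ on a symmetric convex set can only decrease $\P(|\ip xv|>z)$. Talagrand's majorizing measure theorem \cite{Talagrand} says that a centered Gaussian process $(X_l)_{l\in W}$ on a finite set admits successively finer partitions $\mathcal P_j$ of $W$ with
\begin{equation}\label{eq:MM}
|\mathcal P_j|\le2^{2^j},\qquad \max_{l\in W}\sum_{j\ge0}2^{j/2}\diam\mathcal P_j(l)\le C\,\E\max_{l\in W}X_l .
\end{equation}
Here $\mathcal P_j(l)$ is the cell containing $l$, diameters are measured in $L^2$, and $C$ is absolute.

A \emph{window} is a set of consecutive steps $(k,k+m]$. The pivot rows of a short window carry little energy on its null space.

\begin{lemma}\label{l:window}
Let $Q\succeq0$ be deterministic and $\eps>0$. With probability at least $1-n^3e^{-\eps n}$, the following holds for every window $(k,k+m]$ with $m\ge\eps n$. If $v\in N_{k,m}$, or $v\in N_{k,m}+\R p_\tau$ for some $\tau\le k$, then
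\[
\sum_l\ip{A_{r_l}}{v}^2\le C\,m\log(en/m)\,v^\top Qv .
\]
The sum is over the steps $l$ in the window with $\Sigma_{r_l}\preceq Q$ on $\R^{k+m}$, and $C$ is absolute.
\end{lemma}

\begin{proof}
Fix $k,m,\tau$ and condition on the first $k$ pivot rows, which fixes the subspace. If $v^\top Qv=1$ and $\Sigma_i\preceq Q$ on $\R^{k+m}$, then Khatri--\v Sid\'ak gives $\E\exp(\ip{A_i}v^2/4)\le\sqrt2$ for each remaining row $i$. So the sum over a fixed set of at most $m$ such rows exceeds $4z$ with probability at most $2^{m/2}e^{-z}$. There are at most $(en/m)^m$ such sets. Modulo the kernel of $Q$, on which these rows vanish, the $Q$-unit sphere of the subspace has a $\frac12$-net of size at most $5^{m+1}$. Taking $z$ to be a large multiple of $m\log(en/m)$ gives failure probability at most $e^{-m}$. A union bound over $k,m,\tau$ completes the proof.
\end{proof}

\subsection{Dominated rows}

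Fix $C_0\ge1$, $\eta\in(0,1)$ and an integer $D\ge0$. Given a row $i_0$ and a window $W=(k,k+m]$, call row $i$ \emph{dominated} by $i_0$ if
\[
\Sigma_i\preceq C_0\Sigma_{i_0}\ \text{ on }\R^{k+m},\qquad
\Sigma_i\preceq(1-\eta)^2\Sigma_{i_0}\ \text{ on a subspace of $N_{k,m}$ of codimension at most }D.
\]
The subspace may depend on $i$. The next result says that few dominated rows are chosen while $i_0$ is still waiting.

\begin{proposition}\label{p:dom}
Fix $C_0,\eta,D$ and $\delta>0$. As $n\to\infty$, uniformly in the variances, in $i_0$ and in $W$,
\[
\P\big(\pi(i_0)>k+m\text{ and at least $\delta n$ dominated rows are chosen in }W\big)\to0 .
\]
\end{proposition}

The idea is as follows. If $i_0$ survives, then the Gaussian process indexed by the $p_l$ is bounded, so the $p_l$ fall into clusters. A dominated row cannot reach the pivot threshold through fluctuations inside a cluster, so it must have a sizable inner product with the center. But by \eqref{eq:p} it is exactly orthogonal to the later members of the cluster. We show that these two facts are incompatible. The choice of scales is modeled on Tsirelson's principle that a bounded Gaussian process is continuous on most of its index set \cite{Tsirelson}.

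\begin{proof}
We may assume $m\ge\delta n$. Write $\gamma=\gamma_{i_0}$ and $\|v\|=(v^\top\Sigma_{i_0}v)^{1/2}$, and let $g\sim\gamma$ be independent of everything else. Fix $\alpha\in(0,1/2)$.

A superscript $(i)$ refers to GEPP run with row $i$ deleted. This run stops at the first step $l$ with no nonzero pivot, where $v^{(i)}_l$ is still defined and $u_l^{(i)}=0$. It is independent of $A_i$. If $\pi(i)\ge l$, then the two runs agree before step $l$, while $v_l^{(i)}=v_l$ and $u_l^{(i)}\le u_l$. In particular,
\[
\P\big(\pi(i_0)>k+m,\ \gamma(K_{k+m})<\alpha\big)\le\P\big(A_{i_0}\in K^{(i_0)}_{k+m},\ \gamma(K^{(i_0)}_{k+m})<\alpha\big)\le\alpha .
\]
So we may work on the event $\mathcal E=\{\gamma(K_{k+m})\ge\alpha\}$.

Call $T\subset\R^n$ \emph{admissible} if $\P(\sup_{p\in T}|\ip gp|\le1)\ge\alpha$. Then $\|p\|\le1/\alpha$ on $T$, so by concentration $\E\sup_{p\in T}\ip gp$ is bounded in terms of $\alpha$. Let $y\in T$. By symmetry, with probability at least $\alpha/2$ we have both $\sup_T|\ip gp|\le1$ and $\ip gy\ge0$, and then $\sup_T\ip g{p-y}\le1$. Concentration now gives
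\begin{equation}\label{eq:local}
\E\sup\{\ip g{p-y}:p\in T,\ \|p-y\|\le\eps\}\le1+\eps\sqrt{2\log(2/\alpha)} .
\end{equation}

\smallskip\noindent\emph{Step 1: regular steps.} Put
\[
\kappa=\frac{\eta}{32\sqrt{C_0}},\qquad \eps_j=\kappa2^{-j/2},\qquad M_j=4^{2^j}.
\]
Draw an iid sequence of uniform elements of $W$, independently of $A$, and call its first $M_j$ terms the \emph{marks of level $j$}. Let $j_0$ be a large constant. Call a step $l\in W$ \emph{regular} if the following hold for all $j\ge j_0$:
\begin{enumerate}
\item[(a)] if $\tau,\tau'<l$ are marks of level $j+1$, then $|\ip{A_{r_l}}{p_\tau-p_{\tau'}}|\le4\sqrt{C_0}\,2^{j/2}\|p_\tau-p_{\tau'}\|$;
\item[(b)] if $\tau<l$ is a mark of level $j$ and $\|p_l-p_\tau\|\le\eps_j$, then $|\ip{A_{r_l}}{p_\tau}|\ge\eta/4$.
\end{enumerate}
We claim that for $j_0$ large and every row $i$,
\begin{equation}\label{eq:irregular}
\P(\mathcal E,\ i\text{ is dominated and is chosen at an irregular step of }W)\le\sum_{j\ge j_0}4e^{-2^j}.
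\end{equation}
Condition on the marks and on all rows but $i$. We may assume that $i$ is dominated with respect to $N^{(i)}_{k,m}$, since this space equals $N_{k,m}$ when $\pi(i)>k$. Applied to the vectors $p^{(i)}_\tau$, the inequality in (a) fails at level $j$ with probability at most $2M_{j+1}^2e^{-8\cdot2^j}\le2e^{-2^j}$.

For (b), let $T$ consist of all vectors $v_l^{(i)}/u$, with $l\in W$, $u>0$ and $u\ge u_l^{(i)}$, such that
\[
\gamma\big(K^{(i)}_{l-1}\cap\{x:|\ip x{v_l^{(i)}}|\le u\}\big)\ge\alpha .
\]
These closed sets are totally ordered by inclusion, so their intersection has measure at least $\alpha$. Thus $T$ is an admissible subset of $N^{(i)}_{k,m}$ that does not depend on $A_i$. If $\mathcal E$ holds and $r_l=i$, then $p_{k+1},\dots,p_l\in T$.

By the min-max theorem, on $N^{(i)}_{k,m}$ we have
\[
v^\top\Sigma_iv\le(1-\eta)^2\|v\|^2+C_0\sum_{h\le D}\varphi_h(v)^2
\]
for some linear forms with $\sum_h\varphi_h(v)^2\le\|v\|^2$. Adding independent Gaussian noise increases the mean of a convex function. So for $y\in T$, \eqref{eq:local} gives
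\[
\E\sup\{\ip{A_i}{p-y}:p\in T,\ \|p-y\|\le\eps_j\}\le(1-\eta)\big(1+\eps_j\sqrt{2\log(2/\alpha)}\big)+\eps_j\sqrt{C_0D}\le1-\frac\eta2
\]
for $j\ge j_0$. The corresponding supremum of absolute values therefore exceeds $1-\eta/4$ with probability at most $2\exp(-\eta^2/(32C_0\eps_j^2))=2e^{-32\cdot2^j}$. Take a union bound over the at most $M_j$ vectors $y=p^{(i)}_\tau\in T$ of level $j$. Outside an event of probability $2e^{-2^j}$, the hypotheses of (b) with $r_l=i$ imply $|\ip{A_i}{p_l-p_\tau}|\le1-\eta/4$. Since $|\ip{A_i}{p_l}|=1$, this gives (b) and proves \eqref{eq:irregular}.

\smallskip\noindent\emph{Step 2: covered steps.} On $\mathcal E$ the set $\{p_l:l\in W\}$ is admissible. By \eqref{eq:MM} there are partitions $\mathcal P_j$ of $W$, depending only on $A$, for which
\[
d_j(l):=2^{j/2}\diam\{p_h:h\in\mathcal P_j(l)\}\qquad\text{satisfies}\qquad\sum_jd_j(l)\le\Gamma=\Gamma(\alpha)\quad\text{for all }l\in W.
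\]
Starting from $j_0$, form $\lceil4\Gamma/\kappa\rceil$ consecutive \emph{groups} of levels, where a group that starts at $j$ contains $2^{2^j}$ levels. These levels do not depend on $n$. Call $l$ \emph{covered} if, for each of these levels $j$, the cell $\mathcal P_j(l)$ contains a mark $\tau<l$ of level $j$. In a given cell of $\mathcal P_j$, the expected number of steps that lack such a mark is at most $\sum_{h=0}^m(1-h/m)^{M_j}\le1+m/M_j$. So the expected number of uncovered steps is at most $O(1)+n\sum_{j\ge j_0}2^{-2^j}$.

Suppose $\mathcal E$ holds and $\delta n$ dominated rows are chosen in $W$. By Markov's inequality, outside an event of probability
\begin{equation}\label{eq:exceptional}
\frac2\delta\sum_{j\ge j_0}\big(4e^{-2^j}+2^{-2^j}\big)+o(1),
\end{equation}
there is then a set $J$ of at least $\delta n/2$ regular covered steps whose pivot rows are dominated. We show that this contradicts the conclusion of Lemma~\ref{l:window} for $Q=C_0\Sigma_{i_0}$, if $j_0$ is large. Letting $n\to\infty$, then $j_0\to\infty$, then $\alpha\to0$ will prove the proposition.

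\smallskip\noindent\emph{Step 3: a coarse level and a fine level.} For some group, the average over $l\in J$ of the sum of $d_j(l)$ over the group is at most $\kappa/4$. Let $j_1$ be its first level and $F=2^{2^{j_1}}$ its size. For some level $j_2$ of this group, the average of $d_{j_2}(l)$ is at most $\kappa/(4F)$. Hence at least half of the steps $l\in J$ satisfy
\begin{equation}\label{eq:levels}
\sum_{j=j_1}^{j_2}d_j(l)\le\kappa,\qquad d_{j_2}(l)\le\frac\kappa F .
\end{equation}
Since $|\mathcal P_{j_1}|\le F$, one cell of $\mathcal P_{j_1}$ contains a set $J'$ of at least $\beta n$ such steps, where $\beta=\delta/(4F)$.

\smallskip\noindent\emph{Step 4: the contradiction.} Cut $W$ into intervals of length $m'=\lfloor\beta n/(4M_{j_2})\rfloor$. Discard the incomplete interval and those that contain a mark of level $j_2$. This removes at most $\beta n/2$ steps, so some remaining interval $I=(k',k'+m']$ contains at least $\beta m'/2$ steps of $J'$. Let $l_*$ be the last of them. For $j_1\le j\le j_2$, choose a mark $\tau_j<l_*$ of level $j$ in $\mathcal P_j(l_*)$, and put $y_j=p_{\tau_j}$. Since $I$ contains no such mark, $\tau_j\le k'$.

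Let $l\in J'\cap I$ with $l<l_*$. Then $l$ and $\tau_{j_1}$ lie in one cell, of diameter at most $\eps_{j_1}$. By (b), (a) and \eqref{eq:levels},
\[
|\ip{A_{r_l}}{y_{j_1}}|\ge\frac\eta4,\qquad
|\ip{A_{r_l}}{y_{j_1}-y_{j_2}}|\le4\sqrt{C_0}\sum_{j=j_1}^{j_2-1}d_j(l_*)\le\frac\eta8 .
\]
Also $\ip{A_{r_l}}{p_{l_*}}=0$ by \eqref{eq:p}. So $v=y_{j_2}-p_{l_*}$ satisfies $|\ip{A_{r_l}}v|\ge\eta/8$ for at least $\beta m'/3$ steps $l\in I$. On the other hand, $v\in N_{k',m'}+\R p_{\tau_{j_2}}$ and $\|v\|\le\eps_{j_2}/F$. Lemma~\ref{l:window} applies, because $m'/n$ is bounded below independently of $n$, and gives
\[
\frac{\delta}{12F}\Big(\frac\eta8\Big)^2\le CC_0\log(en/m')\,\frac{\kappa^22^{-j_2}}{F^2}.
\]
Since $\log(en/m')\le C_\delta2^{j_2}$, this bounds $F$ in terms of $\delta$ alone. But $F\ge2^{2^{j_0}}$, which is a contradiction for large $j_0$.
\end{proof}

\section{Variance profiles and the permanent}\label{sec:permanent}

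In this section and the next, all variances lie in $[\Lambda^{-1},\Lambda]$ for a fixed $\Lambda\ge1$.

\subsection{Sinkhorn scores}

Let $R\subset[n]$ have size $k$. By Sinkhorn's theorem \cite{Sinkhorn}, there is a unique positive probability vector $q\in\R^k$ such that, with
\[
V_R(i)=\sum_{j\le k}s_{ij}q_j\qquad(i\in[n]),
\]
the matrix $(s_{ij}q_j/V_R(i))_{i\in R,\,j\le k}$ is doubly stochastic. We call $V_R(i)$ the \emph{score} of row $i$. Note that $V_R(i)\in[\Lambda^{-1},\Lambda]$ and $kq_j\in[\Lambda^{-2},\Lambda^2]$.

More generally, let $s:[0,1]^2\to[\Lambda^{-1},\Lambda]$ be measurable, and let $\nu$ be a measure on $[0,1]$ with density at most $1$ and mass $t>0$. The score of $(s,\nu)$ is the function $V$ in
\begin{equation}\label{eq:sinkhorn}
V(x)=\int_0^ts(x,y)q(y)\,dy,\qquad\frac1{q(y)}=\int\frac{s(x,y)}{V(x)}\,\nu(dx),\qquad\int_0^tq(y)\,dy=1 .
\end{equation}
We recover $V_R$ when $s$ is the step function of $S$ and $\nu$ is Lebesgue measure on the intervals indexed by $R$. The next lemma is a standard use of Hilbert's projective metric (cf.\ \cite{FL}).

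\begin{lemma}\label{l:scores}
The system \eqref{eq:sinkhorn} has a unique positive solution. If $\nu\le\nu'$ have masses $t\le t'$, then their scores satisfy $\|V-V'\|_\infty\le C_\Lambda(t'-t)/t$. If $s_n\to s$ in $L^1$ and $\nu_n\to\nu$ weakly, then the scores converge in $L^1$.
\end{lemma}

\begin{proof}
The first two equations define a map $\Psi:V\mapsto q\mapsto V$. By Birkhoff's theorem \cite{Birkhoff}, $\Psi$ contracts the metric $\log\sup(V/V')-\log\inf(V/V')$ on rays, by a factor less than $1$ that depends only on $\Lambda$. So it has a unique fixed ray. The eigenvalue is $1$, because $\int\Psi(V)/V\,d\nu=t$. Passing from $\nu$ to $\nu'$ changes $\Psi(V)$ by a factor $1+O((t'-t)/t)$, so it moves the fixed ray, and then the normalized solution, by $O((t'-t)/t)$.

For the last claim, the integral operators with kernels $s_n$ converge in norm to a compact operator on $L^2$. Hence $V_n$ and $1/q_n$ are precompact in $L^2$. They are bounded above and below, so every limit point solves \eqref{eq:sinkhorn}.
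\end{proof}

\subsection{Approximate null vectors}

We next show that the score of row $i$ is its variance along the approximate null vectors of $A_{R,[k]}$. That Sinkhorn scaling governs the small singular values is familiar from the Dyson equation (see \cite{CHNR}). We need a statement about every approximate null vector, and we prove it by a volume computation.

Let $M$ be a $k\times k$ Gaussian matrix whose variances $\sigma_{ij}$ are bounded and have all row and column sums equal to $k$. For $z>0$ put $H_z=\frac1k\log\det(zI+M^\top M/k)$. Then, as $k\to\infty$, uniformly over such profiles with a given bound,
\begin{equation}\label{eq:MP}
\E H_z\to h(z):=\int\log(z+x)\,d\mu_{\rm MP}(x),\qquad\text{and}\qquad\lim_{z\downarrow0}h(z)=-1,
\end{equation}
where $\mu_{\rm MP}$ is the Marchenko--Pastur law of ratio $1$. This is the case of \cite[Theorem 2.4 and Corollary 2.7]{HLN} in which the system of equations reduces to the Marchenko--Pastur equation; the identity $\E\operatorname{tr}M^\top M=k^2$ supplies uniform integrability. Moreover, $kH_z$ is a $z^{-1/2}$-Lipschitz function of $M$ in the Frobenius norm, so it has subgaussian fluctuations of order $1$.

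\begin{lemma}\label{l:null}
For every $\theta>0$ there is $c=c(\Lambda,\theta)>0$ such that the following holds for large $k$. Fix $R$ of size $k$ and $i\in[n]$. With probability at least $1-e^{-ck}$, every unit vector $v\in\R^k$ with $|A_{R,[k]}v|\le c\sqrt k$ satisfies $|v^\top\Sigma_iv-V_R(i)|\le\theta$.
\end{lemma}

\begin{proof}
Multiply column $j$ of $A_{R,[k]}$ by $\sqrt{kq_j}$ and divide each row by the square root of its score. This gives a matrix $M$ as above. With $v_j=\sqrt{kq_j}\,w_j$ we have
\[
v^\top\Sigma_iv-V_R(i)|v|^2=\sum_jf_jw_j^2,\qquad f_j=kq_j(s_{ij}-V_R(i)),\qquad\sum_jf_j=0 .
\]
After changing the constants, we may assume $\sigma_{ij}\in[\Lambda^{-1},\Lambda]$ and $|f_j|\le1$. We must rule out a vector $w_0$ with
\begin{equation}\label{eq:w0}
|w_0|^2=k,\qquad|Mw_0|\le ck,\qquad\Big|\sum_jf_jw_{0,j}^2\Big|\ge2\theta k .
\end{equation}
Put $x_i(w)=\frac1k\sum_j\sigma_{ij}w_j^2$ and $\Delta(x)=-\frac1k\sum_i\log x_i$. We first claim that, for $w$ uniform on the sphere of radius $\sqrt k$ and some $c_1=c_1(\Lambda,\theta)>0$,
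\begin{equation}\label{eq:sphere}
\E\Big[\one\Big\{\Big|\sum_jf_jw_j^2\Big|\ge\theta k\Big\}\,e^{k\Delta(x(w))/2}\Big]\le e^{-2c_1k}.
\end{equation}
By concentration on the sphere, the event in \eqref{eq:sphere} has probability at most $2e^{-ak}$, where $a=a(\theta)>0$. This handles the region $\Delta\le a$.

In the region $\Delta>a$ we use Maurey's sampling argument. The vector $x(w)$ is a convex combination of the columns of $\sigma$. Sampling $L$ columns shows that one of the at most $k^L$ averages $\bar x$ of $L$ columns satisfies $\frac1k\sum_i|x_i-\bar x_i|\le\Lambda/\sqrt L$. With $\omega=\Lambda^2/\sqrt L$, it follows that $|\Delta(x)-\Delta(\bar x)|\le\omega$ and
\[
\sum_jb_jw_j^2=\sum_i\frac{x_i}{\bar x_i}\le(1+\omega)k,\qquad\text{where }b_j=\frac1k\sum_i\frac{\sigma_{ij}}{\bar x_i}.
\]
For fixed $\bar x$, comparing the volume of this ellipsoid with that of the ball shows that the last inequality has probability at most $(1+\omega)^{k/2}\prod_jb_j^{-1/2}$. Write $\sigma_{ij}=\Lambda^{-1}+(\sigma_{ij}-\Lambda^{-1})$, apply Jensen's inequality to $b_j$, and average over $j$. This gives
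\[
\frac1k\sum_j\log b_j\ge\Delta(\bar x)+\frac1\Lambda\Big[\log\Big(\frac1k\sum_i\frac1{\bar x_i}\Big)-\Delta(\bar x)\Big]\ge(1+c_\Lambda)\Delta(\bar x).
\]
For the second inequality, note that $\frac1k\sum_i\bar x_i=1$. So the bracket and $\Delta(\bar x)$ are the Jensen gaps of $1/\bar x_i$ and of $\bar x_i$, and both are comparable to the empirical variance of the bounded numbers $\log\bar x_i$. The region $\Delta>a$ therefore contributes at most $k^L\exp\{\frac k2(2\omega-c_\Lambda(a-\omega))\}$. A large $L$ gives \eqref{eq:sphere}.

Now let $\Omega=\{w:k/4\le|w|^2\le4k,\ |\sum_jf_jw_j^2|\ge\theta|w|^2\}$, and for $\xi>0$ put
\[
Z=\int_\Omega\exp\Big(-\frac{|Mw|^2}{2\xi^2k}\Big)\,dw .
\]
The integrand has mean $\prod_i(1+x_i/\xi^2)^{-1/2}\le\xi^k\prod_ix_i^{-1/2}$, and the right side is homogeneous of degree $-k$ in $w$. The ball of radius $\sqrt k$ has volume at most $(2\pi e)^{k/2}$. So polar coordinates and \eqref{eq:sphere} give
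\begin{equation}\label{eq:EZ}
\E Z\le(2\pi e\xi^2)^{k/2}e^{-c_1k}.
\end{equation}
Suppose \eqref{eq:w0} holds. For some $\varrho=\varrho(\theta)>0$, the set $\Omega$ contains the ball of radius $2\varrho\sqrt k$ about $w_0$. Pairing the points $w_0\pm y$, and setting $z=\xi^2/\varrho^2$,
\[
Z\ge e^{-c^2k/(2\xi^2)}\int_{|y|\le2\varrho\sqrt k}\exp\Big(-\frac{|My|^2}{2\xi^2k}-\frac{|y|^2}{2\varrho^2}\Big)dy\ge\frac34\,e^{-c^2k/(2\xi^2)}(2\pi\xi^2)^{k/2}e^{-kH_z/2}.
\]
Here we used that a centered Gaussian with covariance at most $\varrho^2I$ gives this ball mass at least $3/4$. By \eqref{eq:MP} we can fix $\xi$ so that $H_z\le-1+c_1/2$ outside an event of probability $e^{-\Omega(k^2)}$. If also $c^2\le c_1\xi^2/2$, then $Z\ge\frac34(2\pi e\xi^2)^{k/2}e^{-c_1k/2}$. By \eqref{eq:EZ} this has probability at most $\frac43e^{-c_1k/2}$.
\end{proof}

Approximating permanents by Sinkhorn scaling is a well-known idea \cite{LSW,McCullagh}. The form we need follows quickly from Lemma~\ref{l:null}.

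\begin{lemma}\label{l:ratio}
As $k\to\infty$, uniformly in $S$, in $R$ of size $k$, in $r\in R$ and in $i\notin R$,
\[
\frac{\per S_{(R\setminus\{r\})\cup\{i\},[k]}}{\per S_{R,[k]}}=\frac{V_R(i)}{V_R(r)}+o(1).
\]
\end{lemma}

\begin{proof}
Let $v$ be a unit null vector of $A_{R\setminus\{r\},[k]}$, and let $X$ be the volume spanned by the rows of this matrix. For $i\notin R\setminus\{r\}$, \eqref{eq:GG} gives
\[
\per S_{(R\setminus\{r\})\cup\{i\},[k]}=\E[X^2\,v^\top\Sigma_iv].
\]
Given $v$, we have $|A_{R,[k]}v|=|\ip{A_r}v|\le c\sqrt k$ with probability at least $1/2$. So Lemma~\ref{l:null} yields $\P(|v^\top\Sigma_iv-V_R(i)|>\theta)\le2e^{-ck}$. By Cauchy--Schwarz, it remains to show that $\E X^4\le e^{o(k)}(\E X^2)^2$.

Since $|\det A_{R,[k]}|=X|\ip{A_r}v|$, we may replace $X$ by this determinant, and then by $\det M$ for the scaled matrix $M$. The Egorychev--Falikman theorem \cite{Egorychev,Falikman} gives $\E(\det M)^2=\per\sigma\ge k!$. For every $z>0$,
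\[
\E(\det M)^4\le k^{2k}\,\E e^{2kH_z}\le k^{2k}e^{2kh(z)+o(k)}.
\]
Let $z\downarrow0$ and use \eqref{eq:MP}.
\end{proof}

\subsection{The permanent rule}

We now combine Proposition~\ref{p:dom} with Lemma~\ref{l:null}.

\begin{theorem}\label{t:per}
Fix $\Lambda\ge1$ and $\eta>0$. Let $A$ have independent entries $A_{ij}\sim N(0,s_{ij})$ with $s_{ij}\in[\Lambda^{-1},\Lambda]$. Then, uniformly in $S$,
\begin{align}
\E\,\#\big\{k<l:\per S_{R_{k-1}\cup\{r_l\},[k]}>(1+\eta)\per S_{R_k,[k]}\big\}&=o(n^2),\label{eq:perrule}\\
\E\,\#\big\{k<l:V_{R_k}(r_l)>V_{R_k}(r_k)+\eta\big\}&=o(n^2).\label{eq:scorerule}
\end{align}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:ratio} it suffices to prove \eqref{eq:scorerule}, and we may assume $\eta<1$. Fix $t_0>0$, put $\theta=\eta/8$, and take $c$ from Lemma~\ref{l:null}.

We first make that lemma uniform in $R$, at the cost of boundedly many directions. Fix $i$ and $R$ with $k=|R|\ge t_0n$. The matrices satisfying the conclusion of Lemma~\ref{l:null} have probability at least $1/2$. By Gaussian isoperimetry, with probability at least $1-e^{-n}$ the matrix $A_{R,[k]}$ differs from one of them by a matrix of squared Frobenius norm at most $2\Lambda n$. Such a difference has at most $D=\lceil8\Lambda/(c^2t_0)\rceil$ singular values above $c\sqrt k/2$. Since $n2^ne^{-n}\to0$, the following holds with probability $1-o(1)$ for all such $R$ and $i$ at once:
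\begin{quote}
$(\ast)$ on a subspace of $\R^k$ of codimension at most $D$, every unit vector $v$ with $|A_{R,[k]}v|\le c\sqrt k/2$ satisfies $|v^\top\Sigma_iv-V_R(i)|\le\theta$.
\end{quote}

Cut the steps after $t_0n$ into windows of lengths between $\eps n$ and $2\eps n$, with $\eps$ small. For a window $(k,k+m]$ write $R=R_{k+m}$. By Lemma~\ref{l:window} with $Q=\Lambda I$, with probability $1-o(1)$ every unit vector $v\in N_{k,m}$ satisfies
\[
|A_{R,[k+m]}v|^2\le C\Lambda m\log(en/m)\le c^2t_0n/4 .
\]
By Lemma~\ref{l:scores}, $\|V_{R_l}-V_R\|_\infty\le\theta$ for all $l$ in the window.

Suppose that row $i$ is chosen at a step $l$ of the window and that $V_{R_l}(i_0)>V_{R_l}(i)+\eta$. Then $V_R(i_0)-V_R(i)>6\theta$. Applying $(\ast)$ to both rows gives $\Sigma_i\preceq(1-4\theta/\Lambda)\Sigma_{i_0}$ on a subspace of $N_{k,m}$ of codimension at most $2D$. Also $\Sigma_i\preceq\Lambda^2\Sigma_{i_0}$, so $i$ is dominated by $i_0$. Summing Proposition~\ref{p:dom} over $i_0$ and over the boundedly many windows, the expected number of such pairs with $i_0$ chosen after the window is $o(n^2)$. There are at most $(t_0+2\eps)n^2$ other pairs. Let $\eps\to0$ and then $t_0\to0$.
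\end{proof}

\section{Greedy permutons}\label{sec:permutons}

Recall that a permuton is a probability measure on $[0,1]^2$ with uniform marginals, and that permutons form a compact metrizable space under weak convergence. We read the first coordinate as the row and the second as the time. For a permuton $\mu$, let $V_t$ be the score of $(s,\nu_t)$, where $\nu_t=\mu(\,\cdot\times[0,t])$ describes the rows used by time $t$. Call $\mu$ \emph{$s$-greedy} if
\[
G_s(\mu):=\iint\one\{t<t'\}\,\big(V_t(x')-V_t(x)\big)_+\,\mu(dx,dt)\,\mu(dx',dt')=0 .
\]
In words, a row chosen at time $t$ scores at least as high at that time as the rows chosen later.

\begin{theorem}\label{t:greedy}
In the setting of Theorem~\ref{t:per}, suppose that the step functions $s_n$ of the variance matrices converge in $L^1([0,1]^2)$ to $s$. Then the $s$-greedy permutons form a nonempty compact set, and the distance from $\hat\mu_n$ to this set tends to $0$ in probability.
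\end{theorem}

\begin{proof}
By \eqref{eq:scorerule} and Lemma~\ref{l:scores}, $\E G_{s_n}(\hat\mu_n)\to0$. By compactness, it suffices to show that $G_s(\mu)$ is jointly continuous in $s$ and $\mu$. Discard the times $t<t_0$, and replace $V_t$ by its value at a nearby point of a fine grid. By Lemma~\ref{l:scores}, the error is uniformly small. At the grid times the scores converge in $L^1$, again by Lemma~\ref{l:scores}. Since the marginals are uniform, we may replace them by fixed continuous approximations at a small cost. The resulting integrand is bounded, and continuous off a $\mu\otimes\mu$-null set.
\end{proof}

For example, if $s(x,y)$ is strictly decreasing in $x$ for every $y$, then so is every $V_t$, and the limit is the diagonal. Thus GEPP sorts the rows under any fixed strictly monotone row scaling that is bounded above and below, however mild. At the other extreme, if $s_{ij}$ does not depend on $i$, then $\pi(A)$ is exactly uniform \cite{P24}. In the limit, this is the only way to obtain Lebesgue measure.

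\begin{corollary}\label{c:rigid}
Lebesgue measure is $s$-greedy if and only if $s(x,y)$ is almost everywhere a function of $y$ alone. For any other $s$ in Theorem~\ref{t:greedy}, $\hat\mu_n$ stays a fixed positive distance from Lebesgue measure with probability tending to $1$.
\end{corollary}

\begin{proof}
If $s$ depends only on $y$, then every $V_t$ is constant. Conversely, suppose Lebesgue measure is greedy. Then $V_t$ is almost everywhere constant for almost every $t$, and so for every $t$ by Lemma~\ref{l:scores}. By \eqref{eq:sinkhorn}, $q$ is proportional to $1/\bar s$, where $\bar s(y)=\int_0^1s(x,y)\,dx$. Hence $\int_0^ts(x,y)/\bar s(y)\,dy$ is almost everywhere equal to its average over $x$, which is $t$. Differentiating in $t$ gives $s=\bar s$.
\end{proof}

Doubly stochastic profiles have the same limiting singular value distribution as the flat one. GEPP nonetheless tells them apart.

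\begin{corollary}\label{c:ds}
Let $s(x,y)=1+\eps(2x-1)(2y-1)$ in Theorem~\ref{t:greedy}, with $0<|\eps|\le1/2$. Then $\hat\mu_n$ converges in probability to the diagonal permuton if $\eps>0$, and to the antidiagonal permuton if $\eps<0$.
\end{corollary}

\begin{proof}
For any permuton, $V_t(x)=1+\eps m_t(2x-1)$, where $m_t=\int_0^t(2y-1)q(y)\,dy$ is continuous in $t$ and negative for $t\le1/2$. Suppose $m_t=0$ for some $t\in(1/2,1)$. Then $V_t\equiv1$ and $1/q(y)=t(1+\lambda(2y-1))$, where $\lambda=\frac\eps t\int(2x-1)\,d\nu_t$ satisfies $|\lambda|\le(1-t)/2\le1/4$. Hence
\[
tm_t=\int_0^t\frac{(2y-1)\,dy}{1+\lambda(2y-1)}\le-t(1-t)+\frac43|\lambda|\int_0^1(2y-1)^2dy\le(1-t)\Big(\frac29-t\Big)<0,
\]
a contradiction. So $V_t$ is strictly decreasing for all $t<1$ if $\eps>0$, and strictly increasing if $\eps<0$.
\end{proof}

\subsection{Finitely many row types}

Suppose $[0,1]$ is split into finitely many intervals $I_a$, the rows with $i/n\in I_a$ are identically distributed, and $s(x,y)=s_a(y)$ for $x\in I_a$. Put $x_a(t)=\mu(I_a\times[0,t])$, and call type $a$ \emph{available} at time $t$ if $x_a(t)<|I_a|$. Then $\mu$ is greedy exactly when, for almost every $t$, we have $x_a'(t)>0$ only for types of maximal score among the available ones.

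\begin{theorem}\label{t:types}
In this case of Theorem~\ref{t:greedy}, assume one of the following.
\begin{enumerate}
\item[(i)] There are two types, and $s_1\ne s_2$ on a set of positive measure in every interval $[0,t]$.
\item[(ii)] The $s_a$ are continuous and linearly independent on every interval $[0,t]$, and $\max_as_a(0)$ is attained by a single type.
\end{enumerate}
Then there is exactly one $s$-greedy permuton that is uniform in $x$ on each $I_a$, and $\hat\mu_n$ converges to it in probability. In case (i), let
\[
w(t)=\operatorname*{arg\,max}_{w\in[0,1]}\int_0^t\log\big(ws_1(y)+(1-w)s_2(y)\big)\,dy .
\]
While both types are available, type $1$ is chosen when $x_1(t)<tw(t)$, and type $2$ when $x_1(t)>tw(t)$.
\end{theorem}

\begin{proof}
Given the sequence of types chosen, the order within each type is uniform by exchangeability. So all limit points are uniform in $x$ on each $I_a$, and it remains to show that the greedy path $x(t)=(x_a(t))_a$ is unique.

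Let $u=u(t)$ be the probability vector proportional to $(x_a/V_t(a))_a$, and write $s(y)=(s_a(y))_a$. By \eqref{eq:sinkhorn}, the scores are proportional to
\[
W_a(t,u)=\int_0^t\frac{s_a(y)}{\ip u{s(y)}}\,dy,\qquad\text{and}\qquad x_a=u_aW_a(t,u).
\]
Let $\tilde x$ be a second greedy path, with corresponding $\tilde u$ and $\tilde W$.

(i) The difference $W_1-W_2$ is the derivative, at $u_1$, of the strictly concave function that defines $w(t)$. The quantity $x_1=u_1W_1$ is strictly increasing in $u_1$, and equals $tw(t)$ at $u_1=w(t)$. This gives the stated rule. If $x_1(t)>\tilde x_1(t)$, then type $2$ is available for $x$ and type $1$ for $\tilde x$. Moreover, either $x_1>tw$, so that $x_1'=0$, or $\tilde x_1<tw$, so that $\tilde x_1'=1$. Hence $(x_1-\tilde x_1)_+$ is nonincreasing, and by symmetry $x=\tilde x$.

(ii) Initially one type has the strictly largest score, so the paths agree on some interval $[0,t_1]$ with $t_1>0$. Take $t_1$ maximal and suppose $t_1<1$. Just after $t_1$ the two paths have the same available types, and $u,\tilde u$ are Lipschitz by Lemma~\ref{l:scores}. Put
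\[
E(t)=\ip{x-\tilde x}{\log\tilde W-\log W},\qquad\phi(y)=\frac{\ip u{s(y)}}{\ip{\tilde u}{s(y)}} .
\]
The ratio $\tilde W_a/W_a$ is the mean of $\phi$ under the density $s_a/(W_a\ip us)$ on $[0,t]$, which is bounded above and below. Jensen's inequality with its quadratic remainder therefore gives
\[
\ip x{\log\tilde W-\log W}\ge\int_0^t\log\phi+c\Var(\log\phi),
\]
with the variance taken under the uniform law on $[0,t]$. Adding the same bound with the two paths exchanged, and using linear independence, gives $E\ge c'|u-\tilde u|^2$.

Let $\partial$ denote the derivative in $u$, and let $H=\int_0^tss^\top/\ip us^2\,dy$. The bilinear form
\[
\ip{(\partial x)\xi}{(\partial\log W)\zeta}=-\xi^\top H\zeta+\sum_a\frac{u_a}{W_a}(H\xi)_a(H\zeta)_a
\]
is symmetric. Taylor expansion gives $\ip{x-\tilde x}{(\partial\log W)u'}=\ip{(\partial x)u'}{\log W-\log\tilde W}+O(|u-\tilde u|^2)$, and likewise at $\tilde u$. The explicit $t$-derivatives of $x$ and $\log W$ are Lipschitz in $u$, so they also contribute $O(|u-\tilde u|^2)$. Thus
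\[
E'=2\ip{x'-\tilde x'}{\log\tilde W-\log W}+O(|u-\tilde u|^2).
\]
The greedy rule gives $\ip{x'-\tilde x'}{\log W}\ge0\ge\ip{x'-\tilde x'}{\log\tilde W}$, so $E'\le CE$. Since $E(t_1)=0$, Gronwall's inequality contradicts the maximality of $t_1$.
\end{proof}

\begin{remark}
The limit remembers earlier columns. Take two types of equal size, with $(s_1,s_2)$ equal to $(3,1)$ on $[0,\frac3{16}]$, to $(1,3)$ on $(\frac3{16},\frac3{10}]$, and to $(1,1)$ afterwards. Then $tw(t)$ equals $t$ up to time $\frac14$, equals $\frac38-\frac t2$ up to time $\frac3{10}$, and equals $\frac{3t}4$ from then on. So GEPP takes type $1$ until time $\frac14$, and type $2$ until time $\frac13$. It then mixes the types in the ratio $3:1$ until type $1$ runs out at time $\frac23$, although all the columns in this stretch have equal variances.
\end{remark}

\section{Banded matrices of proportional bandwidth}\label{sec:band}

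Band matrices have zero variances, so Theorem~\ref{t:greedy} does not cover them. Proposition~\ref{p:dom} still applies.

\begin{theorem}\label{t:band}
Let $A_{ij}$ be iid $N(0,1)$ for $|i-j|<d$ and zero otherwise, where $d/n\to b\in(0,1]$. Then $\hat\mu_n$ converges in probability to the permuton that has density $1/b$ on $[0,b]^2$ and spreads its remaining mass $1-b$ uniformly on the diagonal of $[b,1]^2$.
\end{theorem}

So although about $d$ rows compete at a typical step, almost every row after the first $d$ moves only $o(n)$ places. In particular $n^{-2}\sum_j|\pi(j)-j|\to b^2/3$, whereas the deterministic bound of \cite{GPZ} gives $2b$.

The reason is that an earlier row sees more of the null vector than a later one. To use this, we need the null vectors to have no gaps in the sense of \cite{RV}, uniformly over the pivot choices. The next lemma provides this by a net argument for structured matrices (cf.\ \cite{RZ}). We say that row $i$ \emph{sees} an interval of columns if $|i-j|<d$ for every $j$ in it.

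\begin{lemma}\label{l:hall}
Fix $\zeta>0$ and an integer $B$. There is $\eta>0$ such that the following holds with probability $1-o(1)$, for every $R\subset[n]$ and every family of at most $B$ disjoint intervals of columns, called blocks. If for every nonempty union $F$ of blocks at least $|F|+\zeta n$ rows of $R$ see a block of $F$, then $|A_{R,[n]}v|\ge\eta\sqrt n\,|v|$ for all $v$ supported on the blocks.
\end{lemma}

\begin{proof}
We may assume $\zeta\le1$ and $\|A\|\le C\sqrt n$. Put $K=\lceil2/\zeta\rceil$ and $\lambda_j=\lambda^{K^j}$, with $\lambda<B^{-1/2}$ small. Suppose $v$ is a unit vector with $|A_{R,[n]}v|\le\lambda_B\sqrt n$. Some block carries norm at least $\lambda_0$, so for some $j<B$ no block carries norm in $[\lambda_{j+1},\lambda_j)$. Let $F$ be the union of the blocks with norm at least $\lambda_j$.

The vectors in the unit ball of $\R^F$ with norm at least $\lambda_j$ on every block of $F$ have a $\lambda_{j+1}$-net of size at most $(3/\lambda_{j+1})^{|F|}$. Some point $w$ of this net satisfies $|A_{R,[n]}w|\le C_1\lambda_{j+1}\sqrt n$. If $n'\ge|F|+\zeta n$ rows of $R$ see a block of $F$, then for fixed $w$ their inner products with $w$ are independent Gaussians of variance at least $\lambda_j^2$. So the probability that some net point is this small is at most
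\[
(3/\lambda_{j+1})^{|F|}(C_2\lambda_{j+1}/\lambda_j)^{n'}\le C_3^n\lambda_{j+1}^{\zeta n}\lambda_j^{-n}\le(C_3\lambda)^n ,
\]
with constants depending only on $B$ and $\zeta$. For small $\lambda$, this survives the union bound over $R$, the blocks, $F$ and $j$. Take $\eta=\lambda_B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:band}]
Let $(\ast_t)$ be the statement that, for every $\beta>\max(b,t)$, only $o(n)$ of the first $tn$ pivot rows have index at least $\beta n$, in probability. Suppose $(\ast_t)$ holds for all $t<1$. Then every limit point $\mu$ satisfies $\mu([0,t]^2)=t$ for all $t\ge b$, so it is diagonal outside $[0,b]^2$. It is uniform on $[0,b]^2$, because the law of $A_{[n],[d]}$ is invariant under permutations of the first $d$ rows.

We prove $(\ast_t)$ first for $t<b$, which also gives $(\ast_b)$, and then by induction in increments of $b/10$. Fix $t$ and $\beta\le1$, and call rows of index at least $\beta n$ \emph{late}. In each case we choose $\zeta>0$, an interval $E$ of columns, and a set of \emph{competitors} among the rows that remain after step $tn$.

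\smallskip\noindent\emph{Case 1: $t<b$.} Put $t_0=0$, take $4\zeta\le\min(\beta-b,b-t)$, and let $E=(0,3\zeta n]$. The competitors are the remaining rows of index at most $d$.

\smallskip\noindent\emph{Case 2: $b\le t_0<t\le t_0+b/10$, and $(\ast_{t_0})$ holds.} Take $\zeta\le\min(b/20,(\beta-t)/5)$, and let $E=((t+\zeta)n-d,(t+4\zeta)n-d]$. The competitors are the remaining rows with index in $(t_0n,(t+\zeta)n]$. Note that, by $(\ast_{t_0})$, the first $t_0n$ pivot rows include all but $o(n)$ of the first $t_0n$ rows.

\smallskip
In both cases there are at least $\zeta n/2$ competitors, with probability $1-o(1)$. Each competitor sees all the columns from $\min E$ to $tn$, while late rows vanish on all the columns up to $\max E$.

Cut $(t_0n,tn]$ into boundedly many windows $(k,k+m]$ with $m\le\zeta n$. We may assume $E\subset[k+m]$, since otherwise no late row can be chosen in the window. We claim that, for some $\eta'>0$ and with probability $1-o(1)$,
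\begin{equation}\label{eq:nogap}
|v_E|\ge\eta'|v|\qquad\text{for all }v\in N_{k,m}.
\end{equation}
Cut $[k+m]\setminus E$ into boundedly many blocks of length at most $\zeta n$. We check the hypothesis of Lemma~\ref{l:hall} for $R=R_k$. Let $F$ be a nonempty union of blocks. Every row at distance less than $d-\zeta n$ from $F$ sees a block of $F$.

Suppose first that $\max F>\max E$ and that every integer in $[1,\max F]$ is at distance less than $d-\zeta n$ from $F$. This always holds in Case 1. In Case 2 it holds if $F$ meets every interval of $\lceil bn/2\rceil$ consecutive integers in $[k+m]$. A row that sees no block of $F$ then has index at least $\max F+d-\zeta n$. Since $R_k\subset[k+d-1]$, at least
\[
\min(k,\max F-\zeta n)=\max F-\zeta n\ge|F|+|E|-\zeta n\ge|F|+\zeta n
\]
rows of $R_k$ see a block of $F$.

Otherwise we are in Case 2, and $F$ misses such an interval, which we may take adjacent to $F$. Then at least $|F|+bn/2$ integers of $[k+m]$ are within distance $bn/2+1$ of $F$. All but $(b/10+o(1))n$ of the integers in $[k+m]$ belong to $R_k$, so the hypothesis holds again.

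For $v\in N_{k,m}$, Lemma~\ref{l:hall} now gives
\[
\eta\sqrt n\,|v_{E^c}|\le|A_{R_k,[n]}v_{E^c}|=|A_{R_k,[n]}v_E|\le C\sqrt n\,|v_E| ,
\]
which proves \eqref{eq:nogap}.

Let $i$ be late and let $i_0$ be a competitor. Then $\Sigma_i\preceq\Sigma_{i_0}$ on $\R^{k+m}$, and for $v\in N_{k,m}$,
\[
v^\top\Sigma_iv\le v^\top\Sigma_{i_0}v-|v_E|^2\le(1-\eta'^2)\,v^\top\Sigma_{i_0}v .
\]
So every late row is dominated by every competitor. If $\delta n$ late rows are chosen in the window, then the event in Proposition~\ref{p:dom} occurs for at least $\zeta n/2$ values of $i_0$. By Markov's inequality this has probability $o(1)$, which proves $(\ast_t)$.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

The greedy rule is only a necessary condition when scores tie. We prove uniqueness for monotone profiles and in the cases of Corollary~\ref{c:ds} and Theorem~\ref{t:types}, but not for a general $s$. For the flat profile every permuton is greedy, and exchangeability selects the limit. It would be interesting to know what selects it when the rows are linearly dependent without being identical.

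Our proofs give no useful rate. The extreme value heuristic of Trefethen and Schreiber \cite{TS90} suggests that a relative advantage $\eps$ in variance multiplies a row's chance of selection by about $n^\eps$. If so, the convergence is logarithmically slow, and profiles of the form $1+f(x,y)/\log n$ interpolate between the Lebesgue permuton and the greedy ones. The same heuristic predicts a typical displacement of order $d/\log d$ for a Gaussian band matrix, apart from the first $d$ rows. We have not proved any of these predictions.

Finally, Gaussianity and the independence of the rows are both used throughout. For symmetric matrices with a variance profile, a new argument would be needed in place of Proposition~\ref{p:dom}. For non-Gaussian entries, the rule itself may have to change, since the tails of the entries can affect the largest pivot candidates.

\begin{thebibliography}{99}\small
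\bibitem{Birkhoff} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85 (1957).
\bibitem{BFW} J.~Borga, V.~F\'eray and P.~Winkler. Permutons. arXiv:2611.12104.
\bibitem{CHNR} N.~Cook, W.~Hachem, J.~Najim and D.~Renfrew. Non-Hermitian random matrices with a variance profile (I): deterministic equivalents and limiting ESDs. \emph{Electron. J. Probab.} 23 (2018).
\bibitem{Egorychev} G.~P.~Egorychev. The solution of van der Waerden's problem for permanents. \emph{Adv. Math.} 42 (1981).
\bibitem{Falikman} D.~I.~Falikman. Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix. \emph{Mat. Zametki} 29 (1981).
\bibitem{FL} J.~Franklin and J.~Lorenz. On the scaling of multidimensional matrices. \emph{Linear Algebra Appl.} 114/115 (1989).
\bibitem{GG} C.~D.~Godsil and I.~Gutman. On the matching polynomial of a graph. In \emph{Algebraic Methods in Graph Theory}, North-Holland, 1981.
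\bibitem{GPZ} K.~Gunawan, J.~Peca-Medlin and C.~Zhong. Random permutations using GEPP. arXiv:2610.10481.
\bibitem{HLN} W.~Hachem, P.~Loubaton and J.~Najim. Deterministic equivalents for certain functionals of large random matrices. \emph{Ann. Appl. Probab.} 17 (2007).
\bibitem{HT} H.~Huang and K.~Tikhomirov. Average-case analysis of the Gaussian elimination with partial pivoting. arXiv:2206.01726.
\bibitem{Khatri} C.~G.~Khatri. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. \emph{Ann. Math. Statist.} 38 (1967).
\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. Amer. Math. Soc., 2001.
\bibitem{LSW} N.~Linial, A.~Samorodnitsky and A.~Wigderson. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. \emph{Combinatorica} 20 (2000).
\bibitem{McCullagh} P.~McCullagh. An asymptotic approximation for the permanent of a doubly stochastic matrix. arXiv:1205.5723.
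\bibitem{P24} J.~Peca-Medlin. Distribution of the number of pivots needed using Gaussian elimination with partial pivoting on random matrices. arXiv:2301.13452.
\bibitem{RV} M.~Rudelson and R.~Vershynin. No-gaps delocalization for general random matrices. \emph{Geom. Funct. Anal.} 26 (2016).
\bibitem{RZ} M.~Rudelson and O.~Zeitouni. Singular values of Gaussian matrices and permanent estimators. arXiv:1301.6268.
\bibitem{Sankar} A.~Sankar. \emph{Smoothed Analysis of Gaussian Elimination}. PhD thesis, MIT, 2004.
\bibitem{Sidak} Z.~\v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62 (1967).
\bibitem{Sinkhorn} R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.} 35 (1964).
\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
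\bibitem{TS90} L.~N.~Trefethen and R.~S.~Schreiber. Average-case stability of Gaussian elimination. \emph{SIAM J. Matrix Anal. Appl.} 11 (1990).
\bibitem{Tsirelson} B.~S.~Tsirelson. A natural modification of a random process and its application to stochastic functional series and Gaussian measures. \emph{Zap. Nauchn. Sem. LOMI} 55 (1976).
\bibitem{Urschel} J.~Urschel. On the growth factor of random matrices. arXiv:2610.06785.
\end{thebibliography}

\end{document}
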